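\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vn}{\boldsymbol{n}}
\newcommand{\vj}{\boldsymbol{j}}
\newcommand{\Tn}{T_{\vn}}
\newcommand{\Yn}{Y_{\vn}}
\newcommand{\Prec}{\mathcal{P}_{\vn}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}

\title{Optimal preconditioning of diagonally dominant flipped multilevel Toeplitz matrices without a sector condition}
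\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study preconditioned MINRES for the flipped matrix $\Yn\Tn(f)$, where $\Tn(f)$ is a real $d$-level Toeplitz matrix of order $N$ and $\Yn$ is the exchange matrix. Suppose that $f$ is diagonally dominant, i.e., its Fourier coefficients satisfy $t_0\ge\sum_{k\ne0}|t_k|$. We construct a symmetric positive definite preconditioner that places every eigenvalue in $[-c',-c]\cup[c,c']$, where $c,c'>0$ depend on $d$ alone. It is set up and applied in $O(N\log N)$ operations. The matrix may be dense, nonseparable and ill-conditioned, and no bound on $|\operatorname{Im}f|/\operatorname{Re}f$ is assumed. The result extends to two wider classes of symbols, with constants that depend on the class.

We also determine how far Toeplitz preconditioners can go. For diagonally dominant $f$, the ideal preconditioner $\Tn(|f|)$ leaves a gap of order at least $1/\log N$ around the origin, and this order is attained. For $d\ge2$ and a fixed banded symbol of convection--diffusion type with nonzero drift, no positive definite multilevel Toeplitz preconditioner gives a bounded condition number.
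\end{abstract}

\section{Introduction}
Mazza and Pestana \cite{MaPe21}, and also Ferrari, Furci and Serra-Capizzano \cite{FFS21}, proved that the eigenvalues of a flipped real multilevel Toeplitz matrix $\Yn\Tn(f)$ are distributed like $\pm|f|$. The reason for studying these matrices is that they are symmetric, so that a nonsymmetric Toeplitz system can be solved by MINRES \cite{PeWa15}. A distribution result, however, disregards $o(N)$ of the $N$ eigenvalues, and these may approach the origin. To guarantee a rate of convergence we would like a cheap positive definite preconditioner that confines \emph{all} eigenvalues to two fixed intervals.

The general results of this kind that we know rest on a sector condition. Write $f=f_R+\ii f_I$ with $f_R$ essentially positive. Pestana \cite{Pest19} showed that the eigenvalues of $\Tn(f_R)^{-1}\Yn\Tn(f)$ have moduli in $[1,1+\epsilon_f]$, where
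\[
\epsilon_f=\operatorname*{ess\,sup}|f_I/f_R| .
\]
Li and Hon \cite{LiHo24} obtained from this a fast $\tau$ preconditioner for fractional diffusion; see \cite{HHCL24,LNW21} for related results on GMRES. But $\epsilon_f$ is infinite for symbols with a first-order zero, as arise from convection or time stepping, and it blows up for one-sided fractional derivatives whose order tends to $1$. For such problems the symbol $\pm|f|$ suggests the second ideal preconditioner of \cite{Pest19}, namely $\Tn(|f|)$. The results for this matrix and for symbol-based $\tau$ preconditioners \cite{HLSKS24,MaPe21,Pest19} give a cluster at $\pm1$ but do not exclude small outliers. Multilevel circulants are not superlinear \cite{SeTy00}, and in \cite[Example~3]{MaPe21} a circulant preconditioner needs $61$, $198$ and $724$ iterations on three successive grids.

Here we remove the sector condition for all diagonally dominant symbols, and for the larger classes of Definition~\ref{def:class} and Proposition~\ref{prop:high}. Our preconditioner has the form
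\begin{equation}\label{eq:prec}
\Prec^{-1}=W^{-1}\Big(\sum_{\vj}R_{\vj}^T\,|C_{\vj}|^{-1}R_{\vj}\Big)W^{-1}.
\end{equation}
The $C_{\vj}$ are circulants on overlapping boxes that shrink towards the boundary, the $R_{\vj}$ are weighted restrictions, and $W$ is a diagonal matrix with $\Yn W\Yn=W^{-1}$. The last property is where the flip is used: a \emph{congruence} of $\Yn\Tn(f)$ by $W^{-1}$ is a \emph{similarity} transformation of $\Tn(f)$, and a similarity can turn drift into coercivity.

For diagonally dominant $f$, the eigenvalue bounds for $\Prec^{-1}\Yn\Tn(f)$ depend on the number of levels and on nothing else (Theorem~\ref{thm:main}). Hence MINRES reduces the residual norm that it minimizes by a factor $\epsilon$ in $O(N\log N\log(1/\epsilon))$ arithmetic operations, setup included. For comparison, the solver for general diagonally dominant systems in \cite{CKK18} is randomized, and its cost is nearly linear in the number of nonzero entries, which here may be $N^2$.

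Two further theorems show that one must leave the Toeplitz and circulant classes analysed in \cite{MaPe21}. For diagonally dominant $f$, the eigenvalues of $\Tn(|f|)^{-1}\Yn\Tn(f)$ have moduli in $[c/\log(N+1),1]$ with an absolute constant $c$ (Theorem~\ref{thm:ideal}). For fixed banded convection--diffusion symbols with nonzero drift the logarithm is really present, and if $d\ge2$ every positive definite multilevel Toeplitz preconditioner has a condition number of order at least $\sqrt{\log N}$ (Theorem~\ref{thm:barrier}).

Several of our tools are borrowed. Absolute value circulants for flipped matrices come from \cite{PeWa15}. The sum in \eqref{eq:prec} is an additive Schwarz operator \cite{ToWi05} on a product version of the Whitney decomposition \cite{Stein70}; distribution results for Schwarz preconditioners are given in \cite{RRS26}. The functions $\Phi_i$ below are smooth variants of Pruitt's function for random walks \cite{Pruitt81}. Weights that decrease along the flow are classical for transport equations \cite{JNP84}, and a geometric scaling underlies the $\alpha$-circulant technique \cite{Bini84}, which is combined with MINRES in \cite{LLHW23}. The logarithmic loss is a discrete form of the difference between $H^{1/2}$ and $H^{1/2}_{00}$ \cite{LiMa72}.

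Section~\ref{sec:prelim} introduces the class of symbols and some auxiliary estimates. Section~\ref{sec:main} contains the construction and the theorems, Section~\ref{sec:ex} applies them to examples, and Section~\ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:prelim}
We first fix notation and define the generating functions that we treat. We then measure the diffusion and the drift of such a function at each length scale.

\subsection{Notation}
Let $\vn=(n_1,\dots,n_d)$, $N=n_1\cdots n_d$ and $\Omega=\prod_i\{1,\dots,n_i\}$. Vectors are functions on $\Omega$, extended by zero to $\Z^d$, and a function on $\Omega$ also denotes the corresponding diagonal matrix. We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the Euclidean inner product and norm, $\|u\|_P^2=u^*Pu$, and $|X|=(X^TX)^{1/2}$. For $k\in\Z^d$ the shift is $S^ku(x)=u(x-k)$. Integrals in $\theta$ are averages over $[-\pi,\pi]^d$, and $\hat u(\theta)=\sum_xu(x)\ee^{\ii\ip{x}{\theta}}$.

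Unless we say otherwise, $c$ and $c'$ are positive constants that may change from line to line and depend only on $d$ and on the number $K$ in Definition~\ref{def:class}. The same holds for the constants implied by $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$.

\subsection{Flipped multilevel Toeplitz matrices and their symbols}
Let $f(\theta)=\sum_{k\in\Z^d}t_k\ee^{\ii\ip{k}{\theta}}$ have real, absolutely summable coefficients. The matrices $T=\Tn(f)$ and $Y=\Yn$ are given by
\[
Tu(x)=\sum_{k\in\Z^d}t_ku(x-k),\qquad Yu(x)=u(\vn+\boldsymbol 1-x),\qquad x\in\Omega .
\]
Then $v^*Tu=\int f\hat u\bar{\hat v}$, and $YT$ is symmetric.

For a symmetric positive definite $P$, let $\kappa(P)$ be the ratio of the largest to the smallest modulus of an eigenvalue of $P^{-1}YT$. After $m$ steps, MINRES has reduced the $P^{-1}$-norm of the residual by a factor of at most
\begin{equation}\label{eq:minres}
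2\left(\frac{\kappa(P)-1}{\kappa(P)+1}\right)^{\lfloor m/2\rfloor};
\end{equation}
see \cite[Chapter~4]{ESW14}.

\begin{remark}\label{rem:sv}
Suppose that $YA$ is symmetric and that $P$ commutes with $Y$, as every real symmetric multilevel Toeplitz matrix does. Then $P^{-1}YA$ is similar to the symmetric matrix $YP^{-1/2}AP^{-1/2}$. The moduli of its eigenvalues are therefore the singular values of $P^{-1/2}AP^{-1/2}$, and the smallest of them is $\min_{u\ne0}\|Au\|_{P^{-1}}/\|u\|_P$.
\end{remark}

\begin{definition}\label{def:class}
Let $K\ge1$. A nonconstant $f$ as above belongs to $\cD_K$ if there are signs $\varepsilon_k\in\{-1,1\}$ such that
\begin{equation}\label{eq:class}
\sum_{k\ne0}|t_k|\big(1-\varepsilon_k\cos\ip{k}{\theta}\big)\le Kf_R(\theta)\qquad\text{for all }\theta .
\end{equation}
We call a nonconstant $f$ \emph{diagonally dominant} if $t_0\ge\sum_{k\ne0}|t_k|$.
\end{definition}

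A diagonally dominant $f$ belongs to $\cD_1$, with $\varepsilon_k=-\sign t_k$ whenever $t_k\ne0$. We regard the signs as given together with $f$.

From now on $f\in\cD_K$ and, until the end of the proof of Proposition~\ref{prop:high}, sums over $k$ omit $k=0$. We put
\[
p_k=|t_k|,\qquad a_k=-\varepsilon_kt_k,\qquad D_ku=\varepsilon_kS^ku-u,\qquad \cE(u)=\ip{Tu}{u}.
\]
These definitions, Parseval's identity and \eqref{eq:class} give
\begin{equation}\label{eq:energy}
t_kS^ku=-a_k(u+D_ku),\qquad \sum_kp_k\|D_ku\|_{\ell^2(\Z^d)}^2\le2K\cE(u).
\end{equation}

\subsection{Diffusion and drift at a given scale}
For each level $i$ and each $r>0$ define
\[
Q_i(r)=\sum_k\frac{p_kk_i^2}{r^2+k_i^2},\qquad B_i(r)=\sum_k\frac{a_kk_ir}{r^2+k_i^2},\qquad \Phi_i(r)=|Q_i(r)+\ii B_i(r)|,
\]
\[
\sigma_i(r)=\sign(B_i(r))\left(1-\frac{\Phi_i(2r)}{\Phi_i(r)}\right).
\]
We think of $Q_i$ as the diffusion and of $B_i$ as the drift. If $f$ does not depend on $\theta_i$, then $\Phi_i\equiv0$, and we read every ratio of values of $\Phi_i$ as $1$. Otherwise $\Phi_i>0$ everywhere.

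\begin{lemma}\label{lem:scale}
Let $\Phi_i\not\equiv0$ and $0<r\le r'$.
\begin{enumerate}
\item[(i)] $(r/r')^2\Phi_i(r)\le\Phi_i(r')\le\Phi_i(r)$, and the same holds for $Q_i$.
\item[(ii)] $|\sigma_i(r)|\le\min\{1,\log(\Phi_i(r)/\Phi_i(2r))\}$ and $\frac12\Phi_i(r)-Q_i(r)\le\sigma_i(r)B_i(r)\le\Phi_i(r)$.
\item[(iii)] $\sum_{k:\,|k_i|\ge r}p_k\Phi_i(|k_i|)^{-1/2}\le4Q_i(r)^{1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We drop the index $i$ from the functions. For $Q$, (i) holds term by term. With $s_k=\sign(a_k)k_i$ we have $F(r):=Q(r)+\ii B(r)=\sum_kp_k\,\ii s_k/(r+\ii s_k)$. By the Cauchy--Schwarz inequality,
\[
|r'F(r')-rF(r)|=(r'-r)\left|\sum_k\frac{p_ks_k^2}{(r+\ii s_k)(r'+\ii s_k)}\right|\le(r'-r)\sqrt{Q(r)Q(r')}.
\]
The square root is at most $Q(r)\le\Phi(r)$, which gives $\Phi(r')\le\Phi(r)$. It is also at most $(r'/r)\Phi(r')$, which gives $r\Phi(r)\le(r'^2/r)\Phi(r')$. This proves (i).

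Taking $r'=2r$ we find $2\Phi(2r)\le\Phi(r)+Q(r)$. Since $|B|\ge\Phi-Q$, it follows that $\sigma B\ge(\Phi-Q)^2/(2\Phi)\ge\Phi/2-Q$ at $r$. The rest of (ii) follows from (i) and $1-z\le\log(1/z)$.

Finally, let $m(s)=\sum_{|k_i|\ge s}p_k$, so that $m(s)\le2Q(s)\le2\Phi(s)$. The sum in (iii) is at most
\[
\sqrt2\sum_{s}\frac{m(s)-m(s+1)}{m(s)^{1/2}}\le2\sqrt2\,m(r)^{1/2}\le4Q(r)^{1/2},
\]
where $s$ runs over the integers $s\ge r$ with $m(s)>0$.
\end{proof}

The scale that matters at a grid point is its distance from the boundary. For real $z\in(0,n_i+1)$ let
\[
\rho_i(z)=\frac{z(n_i+1-z)}{n_i+1}.
\]
This function is concave, $|\rho_i'|\le1$, and $\rho_i(z)\le\min\{z,n_i+1-z\}\le2\rho_i(z)$. For $x\in\Omega$ set
\[
Q(x)=\sum_iQ_i(\rho_i(x_i)),\qquad V(x)=\sum_i\Phi_i(\rho_i(x_i)),\qquad q(x,k)=\min\Big\{1,\max_i\frac{|k_i|}{\rho_i(x_i)}\Big\},
\]
and
\[
\Gamma_u(x)=\sum_kp_k\,q(x,k)\,|D_ku(x)| .
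\]
Then $0<Q\le V$. From $\min\{1,z^2\}\le2z^2/(1+z^2)$ and $|\rho_i'|\le1$ we obtain
\begin{equation}\label{eq:q}
\sum_kp_k\,q(x,k)^2\le2Q(x),\qquad q(x,k)\le2q(x\pm k,k)\quad\text{if }x\pm k\in\Omega .
\end{equation}

\begin{lemma}\label{lem:drift}
Let $x\in\Omega$, let $r_i,s_i\in[\rho_i(x_i)/33,\rho_i(x_i)]$ for each $i$, and let $\cS=\{k\ne0:|k_i|\le s_i\text{ for all }i\}$. Then $q(x,k)\ge1/33$ for nonzero $k\notin\cS$, and
\[
\sum_{k\in\cS}a_k\frac{k_i}{r_i}=B_i(r_i)+O(Q(x)).
\]
\end{lemma}

\begin{proof}
The first claim is immediate. Put $z=k_i/r_i$. For $k\in\cS$ we have $|z-z/(1+z^2)|\le|z|^3\lesssim q(x,k)^2$, and for the other $k$ we have $|z|/(1+z^2)\le1\lesssim q(x,k)^2$. Now use \eqref{eq:q}.
\end{proof}

\begin{lemma}\label{lem:hardy}
For all $u\in\R^\Omega$, $\;\|Q^{1/2}u\|+\|V^{-1/2}\Gamma_u\|\lesssim\cE(u)^{1/2}$.
\end{lemma}

\begin{proof}
By \eqref{eq:q}, $\Gamma_u^2\le2Q\sum_kp_k(D_ku)^2$, so the bound on the second term follows from \eqref{eq:energy}.

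For the first term we use Hardy's inequality $\sum_{m\ge1}z_m^2/m^2\le4\sum_{m\ge1}(z_m-z_{m-1})^2$, valid when $z_0=0$. Fix $k$ and $i$ with $k_i\ne0$. The points of each lattice line with step $k$ are numbered consecutively by $m=\lceil x_i/|k_i|\rceil$, and $u$ vanishes where $m\le0$. Applying the inequality to $|u|$ on each line gives
\[
\sum_{x\in\Omega}\lceil x_i/|k_i|\rceil^{-2}u(x)^2\le4\|D_ku\|^2_{\ell^2(\Z^d)} .
\]
The same holds with $n_i+1-x_i$ in place of $x_i$. The smaller of the two ceilings is at most $1+2\rho_i(x_i)/|k_i|$, and therefore
\[
\sum_{x\in\Omega}\frac{k_i^2}{\rho_i(x_i)^2+k_i^2}\,u(x)^2\le40\|D_ku\|^2_{\ell^2(\Z^d)}.
\]
Multiply by $p_k$, sum over $k$ and $i$, and use \eqref{eq:energy}.
\end{proof}

The lemma says that $\cE$ controls the diffusive part $Q$ of $V$. It does not in general control the drift, and the weight $W$ is designed to supply what is missing.

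\section{Main results}\label{sec:main}
We now define the matrices in \eqref{eq:prec}. Let $\eta(z)=\cos\big(\frac\pi2(3z^2-2|z|^3)\big)$ for $|z|\le1$, and $\eta(z)=0$ otherwise. This function is even, has a Lipschitz derivative, and satisfies $\sum_{j\in\Z}\eta(z-j)^2=1$. For each level $i$ put
\[
\tau_i(z)=\log_2\frac{z}{n_i+1-z},\qquad r_{i,j}=2^{-|j|-4}(n_i+1),\qquad j\in\Z .
\]
Then $\tau_i'=1/(\rho_i\log2)$ and $\rho_i=(n_i+1)/(2^{\tau_i}+2+2^{-\tau_i})$, so that
\begin{equation}\label{eq:rho}
2r_{i,j}\le\rho_i\le32r_{i,j}\qquad\text{on }I_{i,j}:=\{z:|\tau_i(z)-j|\le1\}.
\end{equation}

\begin{itemize}
\item \emph{The weight.} Let $\tilde\sigma_i$ be the piecewise linear function on $\R$ with $\tilde\sigma_i(j)=\sigma_i(r_{i,j})$ for $j\in\Z$. For a parameter $\gamma>0$ set
\[
\psi_i(z)=\int_0^{\tau_i(z)}\tilde\sigma_i(s)\,\mathrm ds,\qquad \psi(x)=\sum_i\psi_i(x_i),\qquad W=\ee^{-\gamma\psi}.
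\]
Since $\tilde\sigma_i$ is even, $\psi$ changes sign under the flip, and $YWY=W^{-1}$.

\item \emph{The restrictions.} For $\vj\in\Z^d$ let $\eta_{\vj}(x)=\prod_i\eta(\tau_i(x_i)-j_i)$, extended by zero to $\R^d$. We keep only those $\vj$ for which $\eta_{\vj}$ does not vanish identically on $\Omega$. Let
\[
\Omega_{\vj}=\{x\in\Z^d:\operatorname{dist}(x_i,I_{i,j_i})\le r_{i,j_i}\text{ for all }i\},\qquad R_{\vj}u=(\eta_{\vj}u)|_{\Omega_{\vj}} .
\]

\item \emph{The circulants.} Let $Z^k$ be the cyclic shift by $k$ on the box $\Omega_{\vj}$, and let
\[
\lambda_{\vj}=\sum_i\Phi_i(r_{i,j_i}),\qquad \cS_{\vj}=\{k\ne0:|k_i|\le r_{i,j_i}\text{ for all }i\},
\]
\[
C_{\vj}=(t_0+3\lambda_{\vj})I+\sum_{k\in\cS_{\vj}}t_kZ^k .
\]
\end{itemize}
We collect these as $Ru=(R_{\vj}u)_{\vj}$, $C=\bigoplus_{\vj}C_{\vj}$ and $\Lambda=\bigoplus_{\vj}\lambda_{\vj}I$.

By \eqref{eq:rho}, $\Omega_{\vj}\subset\Omega$ and $r_{i,j_i}\le\rho_i(x_i)\le33r_{i,j_i}$ on $\Omega_{\vj}$. Thus each point lies in $O(1)$ boxes, and $V\asymp\lambda_{\vj}$ on $\Omega_{\vj}$ by Lemma~\ref{lem:scale}(i). Since $\sum_{\vj}\eta_{\vj}^2=1$ on $\Omega$,
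\begin{equation}\label{eq:R}
R^TR=I,\qquad \|\Lambda^{-1/2}Ru\|\lesssim\|V^{-1/2}u\|,\qquad \|V^{1/2}R^Tv\|\lesssim\|\Lambda^{1/2}v\| .
\end{equation}

The eigenvalues of $C_{\vj}$ are samples of $f+3\lambda_{\vj}-\sum_{k\notin\cS_{\vj}}t_k\ee^{\ii\ip{k}{\theta}}$. Because $\sum_{k\notin\cS_{\vj}}p_k\le2\lambda_{\vj}$, the real part of this function is at least $\lambda_{\vj}+f_R$. Write $\tilde D_kv=\varepsilon_kZ^kv-v$ and $\tilde\Gamma_v(x)=\sum_{k\in\cS_{\vj}}p_kq(x,k)|\tilde D_kv(x)|$. Then \eqref{eq:class} and \eqref{eq:q} give, for $v\in\R^{\Omega_{\vj}}$,
\begin{equation}\label{eq:local}
\lambda_{\vj}\|v\|^2\le\ip{C_{\vj}v}{v},\qquad
\lambda_{\vj}^{-1}\|\tilde\Gamma_v\|^2\lesssim\sum_{k\in\cS_{\vj}}p_k\|\tilde D_kv\|^2\lesssim\ip{C_{\vj}v}{v}.
\end{equation}
In particular $C$ is normal with $|C|\succeq\Lambda$, so $M=R^T|C|^{-1}R$ and $\Prec=WM^{-1}W$ are symmetric positive definite.

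The flip takes $\eta_{\vj}$ to $\eta_{-\vj}$ and $C_{\vj}$ to $C_{-\vj}^T$. Hence $M$ commutes with $Y$, as does $V$. With $A=WTW^{-1}$, the matrix $YA=W^{-1}(YT)W^{-1}$ is symmetric, and
\begin{equation}\label{eq:similar}
\Prec^{-1}YT=W^{-1}(MYA)W .
\end{equation}

Two preliminary results are needed, both in terms of the norm
\[
\|u\|_E=\big(\cE(u)+\|V^{1/2}u\|^2\big)^{1/2}.
\]
The first says that $A$ is coercive in this norm.

\begin{proposition}\label{prop:weight}
There is $\gamma_0=\gamma_0(d,K)\in(0,1/(4d)]$ such that, for $0<\gamma\le\gamma_0$ and $u\in\R^\Omega$,
\[
\|V^{-1/2}(A-T)u\|\lesssim\|u\|_E,\qquad \ip{Au}{u}\gtrsim\gamma\|u\|_E^2 .
\]
\end{proposition}

\begin{proof}
Let $\gamma\le1/(4d)$. We have
\[
(A-T)u(x)=\sum_{k:\,x-k\in\Omega}t_k\big(\ee^{-\gamma(\psi(x)-\psi(x-k))}-1\big)u(x-k).
\]
Call $k$ \emph{short} at $x$ if $|k_i|\le\rho_i(x_i)/2$ for all $i$, and \emph{long} otherwise. Split $A-T=A_{\rm s}+A_{\rm l}$ accordingly.

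\emph{Short terms.} If $k$ is short, then $x-k\in\Omega$ and $\rho_i\asymp\rho_i(x_i)$ between $x_i$ and $x_i-k_i$. Since $|\psi_i'|\lesssim\rho_i^{-1}$ and $|\psi_i''|\lesssim\rho_i^{-2}$ a.e., Taylor's formula gives
\[
\ee^{-\gamma(\psi(x)-\psi(x-k))}-1=-\gamma\ip{k}{\nabla\psi(x)}+O(\gamma q(x,k)^2)=O(\gamma q(x,k)).
\]
By \eqref{eq:energy} and \eqref{eq:q},
\begin{equation}\label{eq:short}
A_{\rm s}u=\gamma Uu+O\big(\gamma Q|u|+\gamma\Gamma_u\big),\qquad U(x)=\sum_i\psi_i'(x_i)\sum_{k\text{ short}}a_kk_i .
\end{equation}
Now $\psi_i'(x_i)=\sum_j\mu_{i,j}\sigma_i(r_{i,j})/r_{i,j}$, where $j$ runs over the integers with $|\tau_i(x_i)-j|<1$ and
\[
\mu_{i,j}=\big(1-|\tau_i(x_i)-j|\big)\frac{r_{i,j}}{\rho_i(x_i)\log2}>0 .
\]
By \eqref{eq:rho}, $\sum_j\mu_{i,j}\asymp1$. Lemma~\ref{lem:drift} gives $U(x)=\sum_{i,j}\mu_{i,j}\sigma_i(r_{i,j})B_i(r_{i,j})+O(Q(x))$, and Lemma~\ref{lem:scale}(i),(ii) then yields
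\begin{equation}\label{eq:U}
U\ge cV-c'Q,\qquad |U|\lesssim V .
\end{equation}

\emph{Growth of the weight.} Put
\[
\omega(x,k)=\max_i\frac{\Phi_i(\rho_i(x_i))}{\Phi_i(\max\{\rho_i(x_i),|k_i|\})}\ge1 .
\]
We claim that, for $x\in\Omega$, $y=x-k\in\Omega$ and every $i$,
\begin{equation}\label{eq:growth}
\ee^{|\psi_i(x_i)-\psi_i(y_i)|}\lesssim\omega(x,k)\,\omega(y,k).
\end{equation}
We may assume that $k_i\ne0$ and $\Phi_i\not\equiv0$. The interval between $x_i$ and $y_i$ has length $|k_i|$, so its part where $\rho_i\ge|k_i|$ contributes $O(1)$ to $\int|\psi_i'|$. By concavity of $\rho_i$, the rest consists of at most two intervals, one starting at $x_i$ and one at $y_i$, along which $\rho_i$ increases and stays below $|k_i|$.

On the first of these $\tau_i$ does not change sign. Its contribution is therefore at most $\sum_j|\sigma_i(r_{i,j})|$ over a set of $j$ for which the $r_{i,j}$ are distinct and, by \eqref{eq:rho}, lie in $[\rho_i(x_i)/32,|k_i|/2]$. By Lemma~\ref{lem:scale}(ii) the sum telescopes, and by Lemma~\ref{lem:scale}(i) it is at most
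\[
\log\frac{\Phi_i(\rho_i(x_i)/32)}{\Phi_i(|k_i|)}\le\log\big(32^2\omega(x,k)\big).
\]
The second interval is treated in the same way, and \eqref{eq:growth} follows.

\emph{Long terms.} By convexity, $|\ee^{\gamma z}-1|\le4d\gamma\,\ee^{|z|/(4d)}$. If $k$ is long at $x$ and $y=x-k\in\Omega$, then $q(x,k)\ge1/2$ and $q(y,k)\ge1/4$. Hence \eqref{eq:growth} gives
\[
|(A_{\rm l})_{xy}|\lesssim\gamma\,p_k\;q(x,k)\omega(x,k)^{1/4}\;q(y,k)\omega(y,k)^{1/4}.
\]
By \eqref{eq:q} and Lemma~\ref{lem:scale}(iii),
\[
\sum_kp_kq(x,k)^2\omega(x,k)^{1/2}\le2Q(x)+4\sum_i\big(\Phi_iQ_i\big)(\rho_i(x_i))^{1/2}\lesssim(Q(x)V(x))^{1/2}.
\]
The Cauchy--Schwarz inequality now shows that
\begin{equation}\label{eq:long}
|\ip{A_{\rm l}u}{v}|\lesssim\gamma\,\|(QV)^{1/4}u\|\,\|(QV)^{1/4}v\| .
\end{equation}

\emph{Conclusion.} The first assertion follows from \eqref{eq:short}, \eqref{eq:U}, \eqref{eq:long}, $Q\le V$ and Lemma~\ref{lem:hardy}. Since $\|(QV)^{1/4}u\|^2\le\|Q^{1/2}u\|\|V^{1/2}u\|$, the same three estimates give
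\begin{equation}\label{eq:coercive}
\ip{Au}{u}\ge\cE(u)+c\gamma\|V^{1/2}u\|^2-c'\gamma\big(\|Q^{1/2}u\|+\|V^{-1/2}\Gamma_u\|\big)\|V^{1/2}u\| .
\end{equation}
By Lemma~\ref{lem:hardy} the subtracted term is at most $\frac12\cE(u)+O(\gamma^2)\|V^{1/2}u\|^2$. This proves the second assertion when $\gamma_0$ is small enough.
\end{proof}

The second preliminary result says that $R$ intertwines $T$ and $C$, up to errors that this coercivity can absorb.

\begin{proposition}\label{prop:comm}
For all real $u$ and $v=(v_{\vj})_{\vj}$,
\begin{align}
\|\Lambda^{-1/2}(CR-RT)u\|&\lesssim\|u\|_E,\label{eq:commA}\\
\|V^{-1/2}(TR^T-R^TC)v\|&\lesssim\ip{Cv}{v}^{1/2}.\label{eq:commB}
\end{align}
\end{proposition}

\begin{proof}
Fix $\vj$ and write $r_i=r_{i,j_i}$. For $x\in\Omega_{\vj}$ and $k\in\cS_{\vj}$ let $\delta_k(x)=\eta_{\vj}(x-k)-\eta_{\vj}(x)$. We have $|\partial_i\eta_{\vj}|\lesssim1/r_i$ and $|\partial_i\partial_l\eta_{\vj}|\lesssim1/(r_ir_l)$ a.e., so $\delta_k(x)=-\ip{k}{\nabla\eta_{\vj}(x)}+O(q(x,k)^2)$. With Lemma~\ref{lem:drift} and \eqref{eq:q} this gives
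\begin{equation}\label{eq:delta}
|\delta_k(x)|\lesssim q(x,k),\qquad \Big|\sum_{k\in\cS_{\vj}}a_k\delta_k(x)\Big|\lesssim\lambda_{\vj}.
\end{equation}

A shift by $k\in\cS_{\vj}$ keeps the integer points of $\operatorname{supp}\eta_{\vj}$ inside $\Omega_{\vj}$. Thus $Z^k$ and $S^k$ agree on vectors supported there, and for $x\in\Omega_{\vj}$,
\[
(C_{\vj}R_{\vj}u-R_{\vj}Tu)(x)=\Big[3\lambda_{\vj}\eta_{\vj}u-\sum_{k\in\cS_{\vj}}a_k\delta_k\,(u+D_ku)\Big](x)-\eta_{\vj}(x)\sum_{k\notin\cS_{\vj}}t_ku(x-k).
\]
By \eqref{eq:delta} the bracket is $O(\lambda_{\vj}|u|+\Gamma_u)$. In each nonzero term of the last sum, $q(x-k,k)\ge1/66$ by Lemma~\ref{lem:drift} and \eqref{eq:q}. Recalling that $\sum_{k\notin\cS_{\vj}}p_k\le2\lambda_{\vj}$, we get
\[
\lambda_{\vj}^{-1}(C_{\vj}R_{\vj}u-R_{\vj}Tu)(x)^2\lesssim V(x)u(x)^2+\frac{\Gamma_u(x)^2}{V(x)}+\sum_{k:\,x-k\in\Omega}p_kq(x-k,k)^2u(x-k)^2 .
\]
Sum over $\vj$ and $x\in\Omega_{\vj}$. Bounded overlap, \eqref{eq:q} and Lemma~\ref{lem:hardy} give \eqref{eq:commA}.

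Similarly, for $x\in\Omega$,
\[
(TR^Tv-R^TCv)(x)=-\sum_{\vj:\,x\in\Omega_{\vj}}\Big[3\lambda_{\vj}\eta_{\vj}v_{\vj}+\sum_{k\in\cS_{\vj}}a_k\delta_k\,(v_{\vj}+\tilde D_kv_{\vj})\Big](x)+\sum_{\vj}\sum_{k\notin\cS_{\vj}}t_k(\eta_{\vj}v_{\vj})(x-k).
\]
Each bracket is $O(\lambda_{\vj}|v_{\vj}|+\tilde\Gamma_{v_{\vj}})$, so the first sum satisfies the bound in \eqref{eq:commB} by bounded overlap and \eqref{eq:local}.

For the second sum let $w=\sum_{\vj}\eta_{\vj}|v_{\vj}|$. In each nonzero term, $q(x-k,k)\ge1/33$ and $q(x,k)\ge1/66$. By the Cauchy--Schwarz inequality and \eqref{eq:q}, the square of the second sum is therefore
\[
\lesssim Q(x)\sum_{k:\,x-k\in\Omega}p_kq(x-k,k)^2w(x-k)^2 .
\]
Divide by $V(x)$ and sum over $x$. By \eqref{eq:q}, \eqref{eq:R} and \eqref{eq:local} the result is $\lesssim\|V^{1/2}w\|^2\lesssim\|\Lambda^{1/2}v\|^2\le\ip{Cv}{v}$.
\end{proof}

These two propositions lead to our main theorem.

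\begin{theorem}\label{thm:main}
For every $d\ge1$ and $K\ge1$ there are $\gamma_0,c,c'>0$ with the following property. For all $f\in\cD_K$, all $\vn\in\mathbb N^d$ and all $0<\gamma\le\gamma_0$, the eigenvalues of $\Prec^{-1}\Yn\Tn(f)$ lie in
\[
[-c',-c\gamma]\cup[c\gamma,c'] .
\]
In particular, if $f$ is diagonally dominant and $\gamma=\gamma_0$, then $\kappa(\Prec)$ is bounded by a constant that depends only on $d$.
\end{theorem}

\begin{proof}
By \eqref{eq:similar} it suffices to consider $MYA$.

\emph{Upper bound.} Given $g\in\R^\Omega$, put $\beta=\|V^{-1/2}g\|$, $v=|C|^{-1}Rg$ and $u=R^Tv=Mg$. As $C$ is normal and $|C|\succeq\Lambda$, \eqref{eq:R} and \eqref{eq:local} give
\[
\|V^{1/2}u\|^2\lesssim\|\Lambda^{1/2}v\|^2\le\ip{Cv}{v}\le\|\Lambda^{-1/2}Cv\|^2=\|\Lambda^{-1/2}Rg\|^2\lesssim\beta^2 .
\]
Since $V\asymp\lambda_{\vj}$ on $\Omega_{\vj}$, we also have $\|V^{-1/2}R^TCv\|\lesssim\|\Lambda^{-1/2}Cv\|\lesssim\beta$. So \eqref{eq:commB} shows that $\|V^{-1/2}Tu\|\lesssim\beta$. It follows that $\cE(u)\le\|V^{-1/2}Tu\|\|V^{1/2}u\|\lesssim\beta^2$, that is, $\|u\|_E\lesssim\beta$.

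Proposition~\ref{prop:weight} now gives $\|V^{-1/2}AMg\|\lesssim\|V^{-1/2}g\|$. Because $Y$ commutes with $V$, this means that $\|V^{-1/2}YAMV^{1/2}\|\lesssim1$. This matrix has the same eigenvalues as $MYA$.

\emph{Lower bound.} Given $u\in\R^\Omega$, put $\alpha=\||C|^{1/2}Ru\|$ and $\beta=\|Au\|_M=\||C|^{-1/2}RAu\|$. By Proposition~\ref{prop:weight} and $R^TR=I$,
\[
\gamma\|u\|_E^2\lesssim\ip{Au}{u}=\ip{RAu}{Ru}\le\alpha\beta .
\]
Normality of $C$, followed by \eqref{eq:commA}, \eqref{eq:R} and the first part of Proposition~\ref{prop:weight}, gives
\[
\alpha=\||C|^{-1/2}CRu\|\le\beta+\|\Lambda^{-1/2}(CR-RA)u\|\le\beta+O(\|u\|_E)\le\beta+O\big((\alpha\beta/\gamma)^{1/2}\big).
\]
Hence $\gamma\alpha\lesssim\beta$. For every $g$ we have $\ip{u}{g}=\ip{Ru}{Rg}\le\alpha\|g\|_M$, so $\|u\|_{M^{-1}}\le\alpha$. We conclude that $\|Au\|_M\gtrsim\gamma\|u\|_{M^{-1}}$, and Remark~\ref{rem:sv} with $P=M^{-1}$ completes the proof.
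\end{proof}

In the next statement we count exact arithmetic operations and evaluations of elementary functions. We assume that $t_k=0$ unless $|k_i|<n_i$ for all $i$, so that $f$ is determined by the matrix. For diagonally dominant $f$ this is no restriction. Discarding the other coefficients leaves $T$ unchanged, and the truncated symbol is either diagonally dominant or a positive constant.

\begin{corollary}\label{cor:cost}
Let $f\in\cD_K$ be as just described, and let $\gamma=\gamma_0$, $N\ge2$ and $0<\epsilon\le1/2$. Then $\Prec^{-1}$ can be set up and applied in $O(N\log N)$ operations and $O(N)$ storage. MINRES for $YTu=Yb$ reduces the $\Prec^{-1}$-norm of the residual by a factor $\epsilon$ in $O(\log(1/\epsilon))$ iterations, and so in $O(N\log N\log(1/\epsilon))$ operations.
\end{corollary}

\begin{proof}
Summing $p_k$ and $a_k$ over all indices but $k_i$ costs $O(N)$. The values of $Q_i$ and $B_i$ at the $O(1+\log n_i)$ required scales then cost $O(n_i)$ each, and the $\psi_i$ are integrals of piecewise linear functions.

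We have $\#\cS_{\vj}\le\#\Omega_{\vj}$, and $\sum_{\vj}\#\Omega_{\vj}\lesssim N$ by bounded overlap. So all the $C_{\vj}$ can be formed and diagonalized, and all the $|C_{\vj}|^{-1}$ applied, by FFTs of total cost $O(N\log N)$. A product with $T$ costs the same. The iteration count follows from Theorem~\ref{thm:main} and \eqref{eq:minres}.
\end{proof}

\begin{remark}
For the Euclidean norm of the residual, $O(\log(N/\epsilon))$ iterations suffice. Indeed, with $p=\sum_kp_k$, the eigenvalues of $|C|$ lie between $\max\{p/(N+1)^2,\,t_0-p\}$ and $t_0+(3d+1)p$. Also $|\psi|\le\log_2N$. Hence $\|\Prec\|\|\Prec^{-1}\|\le N^{O(1)}$.
\end{remark}

High-order approximations of first derivatives may be too weakly dissipative to satisfy \eqref{eq:class} uniformly. The same construction covers them as well.

\begin{proposition}\label{prop:high}
Let $f=f_0+\sum_{i\in\mathcal I}\nu_ig_i(\theta_i)$, where $\mathcal I\subset\{1,\dots,d\}$, $\nu_i>0$, and $f_0\in\cD_K$ has $B_i\equiv0$ for $i\in\mathcal I$. Let each $g_i$ be a trigonometric polynomial with real coefficients such that
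\[
g_i(0)=0\ne g_i'(0),\qquad \operatorname{Re}g_i(\theta)>0\quad\text{for }0<|\theta|\le\pi .
\]
Construct $\Prec$ by listing the terms of $f_0$ and of the $\nu_ig_i$ separately in all sums over $k$, with $\varepsilon_k=1$ for the latter. Then the eigenvalue inclusion of Theorem~\ref{thm:main} holds, with $\gamma_0,c,c'$ depending only on $d$, $K$ and the $g_i$.
\end{proposition}

\begin{proof}
Constants may now depend on the $g_i$. Condition \eqref{eq:class} entered the proof of Theorem~\ref{thm:main} only through Lemma~\ref{lem:hardy} and \eqref{eq:local}. Since $f_R\ge\operatorname{Re}f_0\ge0$, the first inequality in \eqref{eq:local} persists, and so do the bounds on the contributions of $f_0$ to $Q$, $\Gamma_u$ and $\tilde\Gamma_v$.

For $i\in\mathcal I$ and $r\ge1/2$ we have $\Phi_i(r)\gtrsim\nu_i/r$. For large $r$ this comes from $B_i$, since $g_i'(0)\ne0$, and for bounded $r$ it comes from $Q_i$. Each of the finitely many terms of $\nu_ig_i$ therefore has $p_kq(x,k)\lesssim\nu_i/\rho_i(x_i)\lesssim V(x)$. These terms contribute $O(\lambda_{\vj}\|v\|)$ to $\|\tilde\Gamma_v\|$, so $\lambda_{\vj}^{-1}\|\tilde\Gamma_v\|^2\lesssim\ip{C_{\vj}v}{v}$ still holds.

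We replace Lemma~\ref{lem:hardy} by the statement that, for every $\delta>0$,
\begin{equation}\label{eq:weakhardy}
\|Q^{1/2}u\|+\|V^{-1/2}\Gamma_u\|\le\delta\|V^{1/2}u\|+c_\delta\,\cE(u)^{1/2}.
\end{equation}
This suffices: we take $\delta$ small in \eqref{eq:coercive} before choosing $\gamma_0$, and $\delta=1$ elsewhere.

Fix $i\in\mathcal I$, write $\rho=\rho_i(x_i)$, and let $S$ be the unit shift in direction $i$. For some $m\ge1$ we have $\operatorname{Re}g_i\gtrsim|1-\ee^{\ii\theta}|^{2m}$, so $\nu_i\|(I-S)^mu\|_{\ell^2(\Z^d)}^2\lesssim\cE(u)$. Thus \eqref{eq:weakhardy} follows if we show, for each fixed integer $l$ and all $\delta>0$, that
\[
\|\rho^{-1}u\|+\|\rho^{-1/2}(I-S^l)u\|\le\delta\|\rho^{-1/2}u\|+c_\delta\|(I-S)^mu\|_{\ell^2(\Z^d)},
\]
where the weighted norms are taken over $\Omega$.

By forward and backward substitution, $(I-S)^mu$ controls $u$ in any boundary layer $\{\rho\le\text{const}\}$. This settles the first term. For the second, let $b(z)=(1+z+\dots+z^{L-1})/L$ and split
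\[
1-z^l=(1-z^l)(1-b(z))^m+h(z).
\]
The first summand is divisible by $(1-z)^m$. The remainder $h$ equals $(1-z^l)b(z)$ times a polynomial whose coefficients have $\ell^1$ norm at most $2^m$. So the coefficients of $h$ have $\ell^1$ norm $O(1/L)$.

Outside a boundary layer of width $O(L)$, $\rho$ varies by at most a factor $2$ over the stencil of $h(S)$. Hence $\|\rho^{-1/2}h(S)u\|$ is at most $O(1/L)\|\rho^{-1/2}u\|$ plus a boundary layer term. Taking $L$ large completes the proof.
\end{proof}

In the rest of this section we compare $\Prec$ with Toeplitz preconditioners. The ideal one loses at most a logarithm, with a constant that does not even depend on $d$.

\begin{theorem}\label{thm:ideal}
There is an absolute constant $c>0$ such that, for every $d$, every diagonally dominant $f$ and every $\vn$, each eigenvalue $\lambda$ of $\Tn(|f|)^{-1}\Yn\Tn(f)$ satisfies
\[
\frac{c}{\log(N+1)}\le|\lambda|\le1 .
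\]
\end{theorem}

\begin{proof}
Let $P=\Tn(|f|)$. The upper bound follows from Remark~\ref{rem:sv} and $|\int f\hat u\bar{\hat v}|\le\|u\|_P\|v\|_P$.

Scale $f$ so that $t_0=1$, and let $L=\sum_{k\in\Z^d}t_kS^k$ act on $\ell^p(\Z^d)$, with operator norms $\|\cdot\|_p$. Then $\|I-L\|_p\le1$, so $\|(sI+L)^{-1}\|_p\le1/s$ for $s>0$.

For $k\ne0$, the compression of $S^k$ to $\Omega$ is a direct sum of nilpotent Jordan blocks of order at most $N$. Its symmetric part therefore has norm at most $\cos(\pi/(N+1))$, and $\cE(u)\ge2\|u\|^2/(N+1)^2$. Let $G$ be $T^{-1}$ extended by zero to $\Z^d$, and let $s_0=(N+1)^{-3}$. Then $\|G\|_1,\|G\|_\infty\le\sqrt N\|G\|_2\le1/s_0$.

For $u$ supported in $\Omega$ let $w=u-Lu$. Then
\[
\|Tu\|_{\ell^1(\Omega)}\ge\|u\|_{\ell^1}-\|w\|_{\ell^1(\Omega)}\ge\|w\|_{\ell^1(\Z^d\setminus\Omega)}=\|Lu\|_{\ell^1(\Z^d\setminus\Omega)} .
\]
Thus $\|LG\|_1\le2$. The same argument for the transposes gives $\|GL\|_\infty\le2$.

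Put $s_j=2^js_0$ for $0\le j\le J$, where $J$ is the first index with $s_J\ge2$. Let $H_0=I$ and $H_j=L(s_jI+L)^{-1}$ for $j\ge1$. The bounds above show that
\[
\|H_j\|_1,\ \|H_j\|_\infty\le2,\qquad \|H_jG\|_1,\ \|GH_j\|_\infty\le2/s_j .
\]
Since $\|X\|_2^2\le\|X\|_1\|X\|_\infty$, we obtain $\|H_jGH_l\|_2\le4(s_js_l)^{-1/2}$.

Let $E_0$ and $E_j$, $j\ge1$, be the spectral projections of $|L|$ for $[0,s_0]$ and $(s_{j-1},s_j]$. Then $E_j|L|^{1/2}$ is $H_j$ times a Fourier multiplier of norm at most $3s_j^{1/2}$. Each of the $(J+1)^2$ blocks $E_j|L|^{1/2}G|L|^{1/2}E_l$ therefore has norm at most $36$. As $P$ is the compression of $|L|$ to $\Omega$,
\[
\|P^{1/2}T^{-1}P^{1/2}\|=\||L|^{1/2}G|L|^{1/2}\|_2\le36(J+1).
\]
Since $J\le2+3\log_2(N+1)$, the lower bound follows from Remark~\ref{rem:sv}.
\end{proof}

Our last theorem shows that this bound is sharp, and that for $d\ge2$ no other Toeplitz matrix is optimal either.

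\begin{theorem}\label{thm:barrier}
Let $f$ be a trigonometric polynomial with real coefficients such that
\begin{equation}\label{eq:cd}
f(0)=0,\qquad \nabla f(0)\ne0,\qquad f_R(\theta)\ge c_0|\theta|^2\ \text{ on }[-\pi,\pi]^d
\end{equation}
for some $c_0>0$. There are $c,c'>0$, depending only on $f$, such that the following hold for $\vn=(n,\dots,n)$ and $n\ge2$.
\begin{enumerate}
\item[(i)] $\Tn(|f|)^{-1}\Yn\Tn(f)$ has an eigenvalue of modulus at most $c'/\log n$.
\item[(ii)] If $d\ge2$, then $\kappa(P)\ge c\sqrt{\log n}$ for every real symmetric positive definite $d$-level Toeplitz matrix $P$ with the same level sizes.
\end{enumerate}
\end{theorem}

\begin{proof}
In this proof constants depend on $f$, sums over $k$ include $k=0$, and we may take $n$ large. Let $b=\sum_kt_kk=-\ii\nabla f(0)$, and number the levels so that $b_1\ne0$.

(i) Let $P=\Tn(|f|)$. In one variable,
\[
|1-\ee^{\ii\theta}|=\frac4\pi\sum_{m\ge1}\frac{|1-\ee^{\ii m\theta}|^2}{4m^2-1}.
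\]
If $v$ is supported in $x\ge1$, then $\|v-S^mv\|^2\ge\sum_{x\le m}|v(x)|^2$. It follows that
\[
\int|1-\ee^{\ii\theta}||\hat v|^2\ge\frac1\pi\sum_x\frac{|v(x)|^2}{x}.
\]
For every $\theta'=(\theta_2,\dots,\theta_d)$ there is a real $\zeta$ such that $|f(\theta_1,\theta')|\gtrsim|1-\ee^{\ii(\theta_1-\zeta)}|$ for all $\theta_1$. Near the origin this follows from the implicit function theorem applied to $f_I$, and away from the origin $|f|\gtrsim1$. A Fourier transform in $x_2,\dots,x_d$ and a modulation in $x_1$ now give $P\succeq c\,x_1^{-1}$.

Take $u(x)=\phi(x_1)\prod_{i\ge2}\sin(\pi x_i/(n+1))$ on $\Omega$, where $\phi(z)=\sin(\pi\log z/\log(n+1))$. We have $\phi(1)=\phi(n+1)=0$ and $|\phi'(z)|+\phi(z)/n\lesssim1/(z\log n)$ on $[1,n+1]$. Since $\sum_kt_k=0$, it follows that $|Tu(x)|\lesssim1/(x_1\log n)$. Therefore
\[
\|u\|_P^2\gtrsim\sum_x\frac{u(x)^2}{x_1}\gtrsim n^{d-1}\log n,\qquad
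\|Tu\|_{P^{-1}}^2\lesssim\sum_xx_1|Tu(x)|^2\lesssim\frac{n^{d-1}}{\log n},
\]
and (i) follows from Remark~\ref{rem:sv}.

(ii) Scale $P$ so that $\|P^{-1/2}TP^{-1/2}\|=1$. Then
\begin{equation}\label{eq:dom}
|v^*Tv|\le\|v\|_P^2\qquad\text{for all }v\in\mathbb C^\Omega .
\end{equation}
By Remark~\ref{rem:sv} it suffices to find a complex $u$ with $\|Tu\|_{P^{-1}}^2\lesssim n^{d-1}$ and $\|u\|_P^2\gtrsim n^{d-1}\log n$.

Let $\ell=\lfloor n/2\rfloor$ and $\xi=\ell^{-1/2}(-b_2/b_1,1,0,\dots,0)$. Then $\ip{b}{\xi}=0$, so $f(\xi)=O(1/\ell)$. Fix a real $\chi\in C_c^\infty((-1,1)\times(0,1)^{d-1})$ with $\int\chi(0,y')^2\,\mathrm dy'=1$. For $x\in\Omega$ put
\[
\phi(x)=\chi(x/\ell),\qquad u(x)=\ee^{-\ii\ip{\xi}{x}}\phi(x),
\]
and extend both by zero. Let $m$ be the largest $|k_i|$ that occurs in $f$.

\emph{The bound on $Tu$.} On $\Omega$ we have $Tu=\ee^{-\ii\ip{\xi}{x}}g+h$, where $g(x)=\sum_kt_k\ee^{\ii\ip{\xi}{k}}\chi((x-k)/\ell)$, and $h$ is bounded and supported in $x_1\le m$. Since $f(\xi)=O(1/\ell)$, the function $g$ is $O(1/\ell)$ and its first differences are $O(1/\ell^2)$.

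Write $\|\nabla v\|^2=\sum_i\|v-S^{e_i}v\|^2_{\ell^2(\Z^d)}$, where the $e_i$ are the unit vectors. By \eqref{eq:cd} and \eqref{eq:dom}, $\|\nabla v\|\lesssim\|v\|_P$. Because $v$ vanishes outside $\Omega$, we also have $\|v\|\lesssim\ell\|\nabla v\|$ and $\sum_{x_1\le m}|v(x)|^2\lesssim\|\nabla v\|^2$. Hence $|v^*h|\lesssim\ell^{(d-1)/2}\|v\|_P$. Summation by parts in $x_2$ gives
\[
|1-\ee^{\ii\xi_2}|\,\Big|\sum_x\ee^{-\ii\ip{\xi}{x}}g(x)\overline{v(x)}\Big|\lesssim\ell^{d/2}\big(\ell^{-1}\|\nabla v\|+\ell^{-2}\|v\|\big)\lesssim\ell^{d/2-1}\|v\|_P .
\]
As $\xi_2=\ell^{-1/2}$, we obtain $|v^*Tu|\lesssim\ell^{(d-1)/2}\|v\|_P$ for all $v$, which is the required bound.

\emph{The bound on $u$.} The polynomial $s(\theta)=\frac12\sum_{j=1}^{\ell}j^{-1}\sin j(\theta_1-\xi_1)$ satisfies $|s|\le1$, by the classical bound $|\sum_{j\le\ell}j^{-1}\sin jz|<2$. By the Fej\'er--Riesz theorem, $(1\pm s)/2=|\pi_\pm(\ee^{\ii\theta_1})|^2$ for algebraic polynomials $\pi_\pm$ of degree at most $\ell$. The vectors $u_\pm=\pi_\pm(S^{e_1})u$ are supported in $\Omega$ and satisfy $|\hat u_+|^2+|\hat u_-|^2=|\hat u|^2$. Since $P$ is Toeplitz, $\|v\|_P^2$ is a linear functional of $|\hat v|^2$. So \eqref{eq:dom} gives
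\begin{equation}\label{eq:split}
\|u\|_P^2=\|u_+\|_P^2+\|u_-\|_P^2\ge|u_+^*Tu_+-u_-^*Tu_-|=\Big|\int sf|\hat u|^2\Big| .
\end{equation}

With the even function $\mathcal A(k)=\sum_x\phi(x)\phi(x+k)$ we have
\[
\int\sin j(\theta_1-\xi_1)\,f|\hat u|^2=\frac1{2\ii}\sum_kt_k\ee^{\ii\ip{\xi}{k}}\big[\mathcal A(je_1+k)-\mathcal A(je_1-k)\big].
\]
For $j<m$ the bracket is $O(\ell^{d-1})$. For $m\le j\le\ell$ it equals
\[
\sum_{x_1\ge1}\chi\Big(\frac x\ell\Big)\Big[\chi\Big(\frac{x+je_1+k}{\ell}\Big)-\chi\Big(\frac{x+je_1-k}{\ell}\Big)\Big]
=\ell^{d-1}\Big(\int_{y_1>0}\ip{k}{\nabla\chi^2}\,\mathrm dy+O(j/\ell)\Big),
\]
and the last integral is $-k_1$. Finally, $\sum_kt_k\ee^{\ii\ip{\xi}{k}}k_1=b_1+O(\ell^{-1/2})$. Summing over $j$, we find that the right-hand side of \eqref{eq:split} is $\frac14|b_1|\ell^{d-1}(\log\ell+O(1))$.
\end{proof}

\begin{remark}
Part (ii) fails for $d=1$. Let $f=1-\ee^{\ii\theta}$, let $C'$ be the circulant of order $n+1$ with this symbol, and let $E$ consist of the first $n$ columns of $I_{n+1}$. Then $T=E^TC'E$, and $P=E^T|C'|E$ is Toeplitz. The matrix $|C'|^{1/2}E$ maps $\R^n$ bijectively onto the range of $C'$, on which the polar factor of $C'$ is orthogonal. Hence $P$ is positive definite and $\kappa(P)=1$.
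\end{remark}

\section{Examples}\label{sec:ex}
We now check the hypotheses for some standard discretizations. The three test problems of \cite{MaPe21} all have diagonally dominant symbols. The first is $4+\ee^{\ii\theta_1}+\ee^{\ii\theta_2}$, and the other two appear in Examples~\ref{ex:cd} and~\ref{ex:frac}.

\begin{example}\label{ex:cd}
Upwind differences for a constant coefficient convection--diffusion--reaction equation give
\[
f(\theta)=\mu+\sum_{i=1}^d\Big(\alpha_i(2-2\cos\theta_i)+\beta_i\big(1-\ee^{\pm\ii\theta_i}\big)\Big),\qquad \mu,\alpha_i,\beta_i\ge0 .
\]
A level with $\alpha_i=0$ also describes backward Euler time stepping in all-at-once form. Every nonconstant $f$ of this form is diagonally dominant. The bounds of Theorem~\ref{thm:main} are thus independent of the mesh sizes, the P\'eclet number, the anisotropy, the wind direction and the time step.

If the coefficients are fixed, with $\mu=0$, all $\alpha_i+\beta_i>0$ and some $\beta_i>0$, then \eqref{eq:cd} holds and Theorem~\ref{thm:barrier} applies. This does not conflict with the good performance of $\Tn(f_R)$ in \cite[Example~3]{MaPe21}, where the $\beta_i$ tend to zero as the mesh is refined.
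\end{example}

\begin{example}\label{ex:frac}
The Gr\"unwald symbols
\[
-\ee^{-\ii\theta}(1-\ee^{\ii\theta})^\alpha,\quad1\le\alpha\le2,\qquad\text{and}\qquad(1-\ee^{\ii\theta})^\beta,\quad0<\beta\le1,
\]
vanish at $0$ and have nonpositive off-diagonal coefficients. These properties survive when $\theta$ is replaced by $\ip{m}{\theta}$ for a lattice direction $m$, and when positive combinations are formed. All the resulting symbols are diagonally dominant. For these dense matrices Corollary~\ref{cor:cost} holds uniformly in the coefficients, directions and orders, and in particular as $\alpha\to1$.

The weighted and shifted Gr\"unwald symbol is $-\sum_{k\ge-1}w_{k+1}\ee^{\ii k\theta}$. Here $\sum_kw_k=0$, $w_0=\alpha/2$, $w_2=\alpha(\alpha^2+\alpha-4)/4$, and $w_k\ge0$ for $k\ge3$; see \cite[Lemma~4.6]{LiHo24}. It is diagonally dominant for $(\sqrt{17}-1)/2\le\alpha\le2$, which includes the orders $1.6$ and $1.8$ of \cite[Example~2]{MaPe21}. For smaller $\alpha>1$ it lies in $\cD_K$ with $\varepsilon_k=1$ and $K=(w_0+|w_2|)/(w_0+w_2)$. For this scheme our bounds are therefore not uniform as $\alpha\to1$.
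\end{example}

\begin{example}
Every nonconstant trigonometric polynomial with real coefficients and $f_R\ge c_0|\theta|^2$ lies in $\cD_K$, with $\varepsilon_k=1$ and $K=\max\{1,\sum_k|t_k||k|^2/(2c_0)\}$. This covers coercive stencils with mixed derivatives and first-order terms, whatever the signs of their entries.

The BDF2 symbol $g(\theta)=\frac32-2\ee^{\ii\theta}+\frac12\ee^{2\ii\theta}$, which is also that of second-order upwinding, has $g(0)=0$, $g'(0)=-\ii$ and $\operatorname{Re}g=(1-\cos\theta)^2$. Proposition~\ref{prop:high} therefore applies to $f=\nu g(\theta_1)+f_0(\theta_2,\dots,\theta_d)$ for every diagonally dominant spatial symbol $f_0$. The constants do not depend on $f_0$ or on the time step $1/\nu$.
\end{example}

\section{Conclusions}\label{sec:conc}
Flipped multilevel Toeplitz matrices with diagonally dominant symbols admit a positive definite preconditioner of cost $O(N\log N)$ for which the MINRES convergence bound depends only on the number of levels. The same construction works for the classes $\cD_K$ and for the dissipative high-order stencils of Proposition~\ref{prop:high}. For diagonally dominant symbols, the preconditioner $\Tn(|f|)$ suggested by the asymptotic spectrum loses exactly a logarithm in the worst case. For $d\ge2$ and symbols satisfying \eqref{eq:cd}, every Toeplitz or circulant preconditioner has an unbounded condition number.

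Our analysis is in exact arithmetic. We have not computed $\gamma_0$ or optimized the constants, and we have not tested the method numerically. We do not know whether $\sqrt{\log n}$ is the right order in Theorem~\ref{thm:barrier}(ii), and symbols whose real part changes sign are not covered.

\end{document}
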